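# Sample Complexity of Permutation-Equivariant Auction Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit averaging makes an auction mechanism permutation-equivariant, and Qin et al. showed that it never enlarges covering numbers. We determine how much data the symmetry saves. Consider $n$ i.i.d. additive bidders and $m$ items. Each bidder's values sum to at most one and are exchangeable, but may otherwise be arbitrarily correlated. The goal is revenue within $\varepsilon$ of optimal and expected ex-post regret at most $\varepsilon^2$, both per bidder. For $m\ge n^3\varepsilon^{-6}$, we prove that it is necessary and sufficient to observe
$$\big(1+\varepsilon\sqrt{\log m}\big)^{\Theta(1/\varepsilon^2)}$$
valuation vectors, counting the bids in the auction itself. Thus item-symmetry reduces the dependence on $m$ from exponential to polylogarithmic, and no learner can remove it. For one bidder the same answer holds for exactly truthful mechanisms, and it becomes $\exp(\Theta(1/\varepsilon))$ when every item is worth at most $1/m$.

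## 1 Introduction

Learning-based auction design searches for a mechanism with high revenue and low ex-post regret, using sampled valuations [7]. If the valuation distribution is invariant under permutations of bidders and items, the search can be confined to permutation-equivariant mechanisms [6, 14].

Qin et al. [13] analyzed this restriction through *orbit averaging*. They proved that averaging preserves expected revenue and increases neither expected regret nor covering numbers. These inequalities do not give the size of the gain. The gain might be negligible, or it might make the number of items irrelevant.

We ask for the sample complexity under symmetry. We keep the additive valuations of [13] and the normalization of their generalization bound, under which no bundle is worth more than one. Bidders are independent, and no independence is assumed across items. The answer is governed by
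$$H(m,\varepsilon)=\varepsilon^{-2}\log\big(1+\varepsilon\sqrt{\log m}\big).$$

Our results are as follows. **(1)** Under item-symmetry, the attainable revenue and ex-post regret are stable under perturbations that nearly preserve each bidder's top-$k$ sums, even if the perturbations are large in $\ell_1$. **(2)** For truthful one-bidder utilities, orbit averaging lowers the double logarithm of the $\varepsilon^2$-covering number from $\Omega(m)$ to $\Theta(H)$. **(3)** Learning is possible from $e^{O(H)}$ valuation vectors. With that many i.i.d. bidders, no training data is needed. **(4)** For $m\ge n^3\varepsilon^{-6}$, every learner, equivariant or not, needs $e^{\Omega(H)}$ vectors.

**Related works.** Daskalakis and Weinberg [6] symmetrize mechanisms and give an approximation scheme for a constant number of item-symmetric bidders. For additive values in $[0,1]^m$, it has error $\varepsilon m$ and cost polynomial in $m$ for fixed $\varepsilon$. Dughmi, Han and Nisan [8] prove a $2^{\Omega(m)}$ sample lower bound for one unit-demand buyer with correlated values. They also prove an $m^{\tilde O(1/\varepsilon^2)}$ upper bound for one buyer with monotone multi-unit valuations in a fixed range. This is the closest earlier bound, because one item-symmetric buyer is equivalent to a multi-unit buyer with decreasing marginal values [3]. In the symmetric setting, we replace $m$ by $\log m$, allow any number of bidders, and show that the exponent $1/\varepsilon^2$ is necessary. Polynomial bounds are also known for independent items [9] and graphical models [5]. Neither assumption covers exchangeable values.

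Hart and Nisan [10] prove square-root continuity of one-buyer revenue in Wasserstein distance, for general valuation spaces. Together with [3], this gives a one-buyer form of result (1). With several bidders the reduction to identical items is unavailable, since the other bids distinguish the items. We use a coupling based on majorization [12] instead.

We also borrow several established ideas. Surrogate bids appear in [6, 11]. Nisan's price discount and the use of bids as samples appear in [1]. Hiding random values behind nearly unrelated types underlies the lower bound in [8]. Balseiro, Besbes and Castro [2] show that a small incentive slack can be worth nearly its square root in revenue. Our lower bound produces this effect inside an exactly truthful mechanism.

## 2 Notations and Preliminaries

**Auction.** Valuations and bids lie in $\mathcal V=\{w\in\mathbb R^m_{\ge0}:\|w\|_1\le1\}$. A mechanism $M=(g,p)$ maps a bid profile $b$ to allocations $g_i(b)\in[0,1]^m$ with $\sum_i g_{ij}(b)\le1$, and to payments $p_i(b)\in\mathbb R$. A bidder with valuation $w$ has utility $u_i(w,b)=\langle g_i(b),w\rangle-p_i(b)$. Her ex-post regret is
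$$reg_i(v)=\sup_{b_i}u_i(v_i,(b_i,v_{-i}))-u_i(v_i,v).$$
The mechanism is *dominant strategy incentive compatible* (DSIC) if all regrets vanish. It is *individually rational* (IR) if $u_i(v_i,v)\ge0$ always holds.

Our intermediate mechanisms may have smaller bid spaces and may violate IR. For these, we count opting out as a deviation:
$$u_i^*(w,v_{-i})=\max\Big\{0,\sup_{b_i}u_i(w,(b_i,v_{-i}))\Big\},\qquad reg_i^+(v)=u_i^*(v_i,v_{-i})-u_i(v_i,v).$$
When payments lie in $[0,1]$, we have $0\le reg_i^+\le2$.

**Priors.** A prior is a product $D=D_1\times\dots\times D_n$ on $\mathcal V^n$. It is *item-symmetric* if every $D_i$ is invariant under coordinate permutations. It is *fully symmetric* if also $D_1=\dots=D_n$. We write $\mathrm{Rev}(M,D)$, $\mathrm{Reg}(M,D)$ and $\mathrm{Reg}^+(M,D)$ for the expectations of $p_i$, $reg_i$ and $reg_i^+$, **averaged over the $n$ bidders**.

Let $\mathrm{OPT}(D)$ be the supremum of $\mathrm{Rev}$ over DSIC and IR mechanisms. Payments in $[0,1]$ suffice in this supremum, since one can replace $p_i(b)$ by $p_i(b)-p_i(0,b_{-i})$.

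**Definition 2.1 (Learner).** An *$\varepsilon$-learner* for a class of priors maps $L\ge0$ independent profiles drawn from $D$ to an IR mechanism $M$. For every $D$ in the class it must satisfy
$$\mathbb E\,\mathrm{Rev}(M,D)\ge\mathrm{OPT}(D)-\varepsilon,\qquad \mathbb E\,\mathrm{Reg}(M,D)\le\varepsilon^2 .$$

The two tolerances match the usual price discount, which for one bidder removes regret $\varepsilon^2$ at a cost of $O(\varepsilon)$ in revenue.

**Orbit averaging.** Following [13], $\mathcal Q_2M$ relabels the items uniformly at random, runs $M$, undoes the relabeling, and takes the expected outcome. The operator $\mathcal Q_3$ relabels the bidders as well. Both preserve feasibility, IR and DSIC. Under a prior with the corresponding symmetry, they preserve $\mathrm{Rev}$ and do not increase $\mathrm{Reg}$ [13, Theorems 3.1 and 3.4].

**Shapes.** A *shape* is a nonincreasing vector in $\mathcal V$. The shape $w^\downarrow$ of $w$ is its decreasing rearrangement. We compare shapes by their top-$k$ sums:
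$$d(s,t)=\max_{k\le m}\Big|\sum_{j\le k}(s_j-t_j)\Big|\le 1.$$

**Conventions.** Throughout, $m\ge2$, and $\varepsilon,\delta,\gamma$ are positive and below a small absolute constant. The letters $c,C$ denote positive absolute constants, and $H=H(m,\varepsilon)$. Note that $H\ge1/(2\varepsilon)$. Multiplying $\varepsilon$ or $\log m$ by a constant changes $H$ by at most a constant factor.

## 3 Theoretical Results

Section 3.1 shows that $d$ controls revenue and regret. Section 3.2 measures the space of shapes, and Section 3.3 derives the sample complexity. All proofs are in Appendix A.

### 3.1 Stability of Revenue and Ex-Post Regret

**Theorem 3.1 (Transfer between item-symmetric priors).** *Let $D,D'$ be item-symmetric. Suppose that for each $i$, a shape $s_i$ from $D_i$ and a shape $t_i$ from $D_i'$ can be coupled with $\mathbb E\,d(s_i,t_i)\le\delta$. For every mechanism $M$ with payments in $[0,1]$, there is a mechanism $M'$ with payments in $[0,1]$ such that*
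$$\mathrm{Rev}(M',D')=\mathrm{Rev}(M,D),\qquad \mathrm{Reg}^+(M',D')\le\mathrm{Reg}^+(M,D)+2\delta .$$
*If $s_i=\rho(t_i)$ for a fixed map $\rho$, then $M'$ can be chosen to depend only on $M$ and $\rho$.*

The mechanism $M'$ replaces each bid by a random surrogate. Given the surrogate, the mean of the true valuation almost dominates it, so truthful utility hardly falls. The best-response utility hardly rises, because its orbit average is Lipschitz in $d$.

### 3.2 Covering Numbers

**Lemma 3.2 (Nets of shapes).** *The shapes have a $\delta$-net under $d$ of size at most $\exp(CH(m,\sqrt\delta))$. The shapes in $[0,1/m]^m$ have one of size at most $\exp(C/\sqrt\delta)$.*

Lower bounds require more than a packing: a single allocation must separate each shape from all the others.

**Definition 3.3 (Lock).** An *$(N,\gamma)$-lock* consists of shapes $s^1,\dots,s^N$, each of sum one, and nonincreasing *keys* $x^1,\dots,x^N\in[0,1]^m$, such that
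$$\langle s^a,x^a\rangle=\tfrac14,\qquad \langle s^b,x^a\rangle\le\tfrac{1-\gamma}4\quad(b\ne a).$$

By the rearrangement inequality, permuting a key cannot increase these inner products.

**Lemma 3.4 (Large locks).** *If $m\ge1/\gamma$, there is an $(N,\gamma)$-lock with $\log N\ge cH(m,\sqrt\gamma)$. There is also one with shapes in $[0,2/m]^m$ and $\log N\ge c/\sqrt\gamma$.*

Let $\mathcal U$ be the set of truthful utility functions $v\mapsto u(v,v)$ of one-bidder DSIC and IR mechanisms with nonnegative payments. Let $\mathcal N_\infty$ denote the covering number in the supremum norm.

**Theorem 3.5 (Covering numbers before and after averaging).** *If $m\ge\varepsilon^{-2}$, then*
$$\log\log\mathcal N_\infty(\mathcal U,\varepsilon^2)\ge cm,\qquad \log\log\mathcal N_\infty(\mathcal Q_2\mathcal U,\varepsilon^2)=\Theta(H).$$

### 3.3 Sample Complexity

**Theorem 3.6 (Upper bound).** *For all $n$ and $m$, the following hold.*

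*(a) Item-symmetric priors have an $\varepsilon$-learner whenever $L\ge n^2e^{CH}$. Its output is item-equivariant.*

*(b) Fully symmetric priors have an $\varepsilon$-learner whenever $n(L+1)\ge e^{CH}$. Its output is equivariant in both bidders and items.*

*(c) For $n=1$, the output can also be made DSIC with nonnegative payments.*

**Theorem 3.7 (Lower bound).** *Suppose $m\ge n^3\varepsilon^{-6}$, or $n=1$ and $m\ge\varepsilon^{-2}$. Every $\varepsilon$-learner for fully symmetric priors satisfies $n(L+1)\ge e^{cH}$.*

In this range, the threshold for $n(L+1)$ is therefore $e^{\Theta(H)}$. It equals $(\log m)^{\Theta(1/\varepsilon^2)}$ when $\log m\ge\varepsilon^{-3}$, and $\exp(\Theta(\sqrt{\log m}/\varepsilon))$ when $\log m\le\varepsilon^{-2}$.

The remaining dependence on $m$ comes from valuations that spread their mass over many scales. It disappears under the normalization of [6], which after rescaling reads $v_{ij}\le1/m$.

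**Theorem 3.8 (Uniformly bounded items).** *For priors with all $v_{ij}\le1/m$, Theorem 3.6 holds with $1/\varepsilon$ in place of $H$. For $n=1$ and $m\ge\varepsilon^{-2}$, the sample complexity of the item-symmetric priors in this class is $\exp(\Theta(1/\varepsilon))$.*

**Remark 3.9.** For $n\ge2$, our learner secures exact IR through a flat rebate smaller than $\varepsilon$, so some payments may be negative. The model in [13] allows this, and the rebate is deducted from revenue. Raising negative payments to zero preserves IR and the revenue guarantee, but weakens the regret guarantee to $\varepsilon$.

## 4 Conclusion and Future Works

The two symmetries help in different ways. Item-symmetry reduces the required number of valuation vectors to $e^{\Theta(H)}$. Bidder-symmetry allows those vectors to come from any bidder, including the current participants. We have not matched the constants in the exponent. For several bidders, our learner is neither exactly DSIC nor computationally efficient, and we leave open whether either property is achievable with the same data.

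## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

**Step 1: approximate majorization.** For any shapes $s,t$, there is a random permutation $\sigma$ with
$$\|(s-\mathbb E\,\sigma t)_+\|_1\le d(s,t).\tag{1}$$
Indeed, fix $x\in[0,1]^m$ and choose $\sigma$ with $\langle x,\sigma t\rangle=\langle x^\downarrow,t\rangle$. The vector $x^\downarrow$ is a convex combination of the indicators $\mathbf 1_{[k]}$, $0\le k\le m$. Hence
$$\langle x,s-\sigma t\rangle\le\langle x^\downarrow,s-t\rangle\le d(s,t).$$
The minimax theorem gives one distribution of $\sigma$ that works for every $x$, which is (1). Taking the lexicographically first such distribution makes the choice measurable.

Let $f$ be a finite-valued supremum of affine functions with slopes in $[0,1]^m$. Then $f$ is convex and $f(w)\le f(w')+\|(w-w')_+\|_1$. For a uniform permutation $\pi$ independent of $\sigma$, inequality (1) and Jensen's inequality give
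$$\mathbb Ef(\pi s)\le\mathbb Ef(\pi\sigma t)+d(s,t).$$
Since $\pi\sigma$ is uniform and $s,t$ can be interchanged,
$$|\mathbb Ef(\pi s)-\mathbb Ef(\pi t)|\le d(s,t).\tag{2}$$

**Step 2: the mechanism.** Independently for each bidder, draw $(s_i,t_i)$, then $\sigma_i$ as in (1), and then an independent uniform $\pi_i$. Put
$$v_i=\pi_is_i,\qquad v_i'=\pi_i\sigma_it_i.$$
Then $v\sim D$ and $v'\sim D'$. Let $K_i(\cdot\mid b_i)$ be a conditional law of $v_i$ given $v_i'=b_i$. On bids $b$, the mechanism $M'$ draws independent surrogates from the laws $K_i(\cdot\mid b_i)$ and returns the expected outcome of $M$ on them. Thus $M'(v')=\mathbb E[M(v)\mid v']$, and revenue is preserved.

If $s_i=\rho(t_i)$, the kernel can be sampled without knowing the prior. Set $t=b_i^\downarrow$ and choose $\pi'$ uniformly subject to $\pi't=b_i$. Draw $\sigma$ for the pair $(\rho(t),t)$, and return $\pi'\sigma^{-1}\rho(t)$.

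**Step 3: regret.** Conditioning on all the triples $(s_j,t_j,\pi_j)$ fixes $v$. By (1), the expected truthful utility in $M'$ therefore satisfies
$$\mathbb E\big[\langle g_i(v),v_i'\rangle-p_i(v)\big]\ge\mathbb E\,u_i(v_i,v)-\delta .$$

Bidder $i$'s report does not affect the other surrogates. So every report, and also opting out, gives her at most $\mathbb E[u_i^*(v_i',v_{-i})\mid v']$, where $u_i^*$ refers to $M$. Given $(s_i,t_i,v_{-i})$, the vectors $v_i$ and $v_i'$ are uniform permutations of $s_i$ and $t_i$. Applying (2) to $f=u_i^*(\cdot,v_{-i})$ gives
$$\mathbb E\,u_i^*(v_i',v_{-i})\le\mathbb E\,u_i^*(v_i,v_{-i})+\delta .$$
Subtracting the two estimates proves the theorem. ∎

### A.2 Proof of Lemma 3.2

We use Bronshtein's theorem [4]: for $0<r\le1$, the concave $1$-Lipschitz functions $[0,1]\to[0,1]$ can be partitioned into $\exp(O(r^{-1/2}))$ classes of sup-norm diameter at most $r$.

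For a shape $s$, let $S(k)=\sum_{j\le k}s_j$. Interpolate linearly, and keep $S$ constant after $m$. Then $S$ is concave and nondecreasing. If $s\in[0,1/m]^m$, Bronshtein's theorem applies to $y\mapsto S(my)$ and gives the second claim.

For the first claim, put $\Lambda=\lceil\log_2m\rceil$ and $J=\lfloor1/\delta\rfloor$.

**Step 1: dyadic points.** Record $z_t=\lfloor S(2^t)/\delta\rfloor$ for $0\le t\le\Lambda$. With $z_{-1}=0$, the increments $e_t=z_t-z_{t-1}$ are nonnegative and sum to at most $J$. Put $y=\sqrt{(\Lambda+1)/J}$. The logarithm of the number of records is at most
$$\log\binom{\Lambda+1+J}{J}\le J\log(1+y^2)+Jy^2\log(1+y^{-2})\le CJ\log(1+y).$$
The last step uses $y^2\log(1+y^{-2})\le\min\{1,y\}$.

**Step 2: between dyadic points.** Fix a record and a block $[2^{t-1},2^t]$ with $t\ge1$. If $e_t=0$, the record already determines $S$ on this block to within $\delta$.

Otherwise, consider the preceding block, which is $[0,1]$ when $t=1$. It is at least half as long, and $S$ increases on it by at most $(e_{t-1}+1)\delta$. By concavity,
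$$\xi\mapsto\frac{S(2^{t-1}(1+\xi))-z_{t-1}\delta}{3(e_{t-1}+1)\delta}$$
is a concave $1$-Lipschitz function $[0,1]\to[0,1]$. So $\exp(O(\sqrt{e_{t-1}+1}))$ classes determine $S$ on this block to within $\delta$.

At most $\min\{\Lambda,J\}$ blocks have $e_t\ge1$. By Cauchy–Schwarz,
$$\sum_{t\ge1:\,e_t\ge1}\sqrt{e_{t-1}+1}\le\sqrt{2J\min\{\Lambda,J\}}\le CJ\log(1+y).$$
We have partitioned the shapes into $\exp(O(J\log(1+y)))$ classes of diameter at most $\delta$. Since $J\log(1+y)=O(H(m,\sqrt\delta))$, one shape from each class gives the net. ∎

### A.3 Proof of Lemma 3.4

It suffices to construct shapes of sum one and keys with
$$\langle s^a,x^a\rangle\ge\tfrac14,\qquad\langle s^b,x^a\rangle\le\langle s^a,x^a\rangle-\gamma\quad(b\neq a).\tag{3}$$
Because $\langle s^a,x^a\rangle\le1$, scaling each key down then gives a lock. Vectors are padded with zeros where needed. Put $\Lambda=\lfloor\log_2m\rfloor$.

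**Step 1: the case $\gamma\Lambda\ge16$.** Let $K=\lfloor1/(20\gamma)\rfloor$ and $B=\lfloor\Lambda/(2K)\rfloor-5$, so that $B\ge\gamma\Lambda\ge16$. A Hamming ball of radius $K/2$ in $[B]^K$ contains at most $2^KB^{K/2}$ words. Greedy selection therefore gives a code of distance at least $K/2$ with $N\ge(B/4)^{K/2}\ge B^{K/4}$ words. Thus $\log N\ge cH(m,\sqrt\gamma)$.

For a codeword $a$, put
$$\bar a=(a_1,B+1-a_1,\dots,a_K,B+1-a_K),\qquad k_j(a)=2^{(j-1)(B+5)+\bar a_j}\le m .$$
Define
$$s^a=\frac1{2K}\sum_{j=1}^{2K}\frac{\mathbf 1_{[k_j(a)]}}{k_j(a)},\qquad x^a=\frac1{2K}\sum_{l=1}^{2K}\mathbf 1_{[k_l(a)]}.$$
Then
$$\langle s^b,x^a\rangle=\frac1{4K^2}\sum_{j,l}\min\Big\{1,\frac{k_l(a)}{k_j(b)}\Big\}.$$

Terms with $l>j$ equal one. A term with $l<j$ is at most $64^{-(j-l)}$, so these terms total at most $2K/63$. If $a=b$, all diagonal terms equal one, and $\langle s^a,x^a\rangle\ge1/2$.

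If $a\ne b$, each coordinate where they differ yields an index $j$ with $\bar a_j<\bar b_j$. Hence at least $K/2$ diagonal terms are at most $1/2$. The gap in (3) is at least
$$\frac{K/4-2K/63}{4K^2}\ge\frac1{20K}\ge\gamma .$$

**Step 2: a flattening construction.** Let $s$ be a shape of sum one. To *flatten* an interval of length $2\ell$ is to replace its entries by their mean. This preserves monotonicity and all partial sums ending outside the interval. It lowers the partial sum at the midpoint by
$$\tfrac12\sum_{j\in\text{left half}}(s_j-s_{j+\ell}).\tag{4}$$

Suppose there are $2K$ disjoint intervals, each with midpoint partial sum at least $1/4$ and with (4) at least $4\gamma$. Group them into $K$ pairs. Greedy selection and Hoeffding's inequality give a binary code of length $K$, distance at least $K/4$, and size at least $e^{K/8}$.

A codeword $a$ selects one interval from each pair. Obtain $s^a$ by flattening the unselected intervals. Let $x^a$ be the average of $\mathbf 1_{[k]}$ over the midpoints $k$ of the selected intervals. Any other codeword flattens at least a quarter of the intervals selected by $a$. So (3) holds, with $\log N\ge K/8$.

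**Step 3: the case $\gamma\Lambda<16$.** Put $\Lambda'=\min\{\Lambda,\lfloor1/(512\gamma)\rfloor\}$, so that $\Lambda'\ge\max\{4,c\Lambda\}$. Let $r\ge1$ be the largest power of two with $512r^2\Lambda'\le1/\gamma$. Then $4r\le2^{\Lambda'/2}$. This follows from $2^\Lambda\ge1/(2\gamma)$ if $\Lambda'=\Lambda$, and from $r=1$ otherwise.

Take $s_j=1/(jh)$ for $j\le2^{\Lambda'}$, where $h=\sum_{j\le2^{\Lambda'}}1/j\le\Lambda'$. For each integer $t$ with $\Lambda'/2\le t<\Lambda'$, cut $(2^t,2^{t+1}]$ into $2r$ intervals of half-length $\ell=2^t/(4r)$. All midpoint partial sums are at least $(\log2)/2>1/4$, and (4) is at least
$$\frac{\ell^2}{2h\,4^{t+1}}=\frac1{128r^2h}\ge4\gamma .$$
Step 2 applies with $K=r\lfloor\Lambda'/2\rfloor\ge c\sqrt{\Lambda/\gamma}\ge cH(m,\sqrt\gamma)$.

**Step 4: bounded entries.** Take $s_j=2(m+1-j)/(m(m+1))\le2/m$. Put $\ell=\lceil3m\sqrt\gamma\rceil$ and $K=\lfloor m/(8\ell)\rfloor\ge c/\sqrt\gamma$. Cut the last $4K\ell\le m/2$ coordinates into $2K$ intervals of length $2\ell$. Midpoint partial sums are at least $1/2$, and (4) equals $\ell^2/(m(m+1))\ge4\gamma$. Step 2 applies again, and flattening keeps all entries at most $2/m$. ∎

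### A.4 Proof of Theorem 3.5

By (2), functions in $\mathcal Q_2\mathcal U$ are $1$-Lipschitz in $d$. Take a $\delta$-net of $N$ shapes with $\delta=\varepsilon^2/3$, and round the function values on it down to multiples of $\delta$. Two functions with the same rounded values differ by at most $3\delta$. So the covering number is at most $(1+1/\delta)^N$, and Lemma 3.2 gives the upper bound.

For the lower bound, take an $(N,\gamma)$-lock with $\gamma=9\varepsilon^2$. Given $A\subseteq[N]$, offer every permutation of every key $x^a$, $a\in A$, at price $(1-\gamma)/4$. Also offer the null option. The resulting utility function is permutation-invariant. Its value at $s^a$ is $\gamma/4$ if $a\in A$ and zero otherwise. These $2^N$ functions are more than $2\varepsilon^2$ apart, and Lemma 3.4 applies.

For $\mathcal U$, take $e^{cm}$ sets of size $k=\lfloor m/2\rfloor$ with pairwise intersections at most $3k/4$. They exist by greedy selection and the hypergeometric tail bound. Offer any subfamily as bundles at price $3/4$. The valuation uniform on one of the sets has utility $1/4$ if that set is offered, and zero otherwise. This gives $2^{e^{cm}}$ separated functions. ∎

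### A.5 Proof of Theorem 3.6

Set $\delta=\varepsilon^2/100$. By Lemma 3.2, there is a map $\rho$ onto $N=e^{O(H)}$ shapes with $d(t,\rho(t))\le\delta$. Let $W$ be the finite set of all permutations of these shapes, and let $q_i$ be the law of $\rho(v_i^\downarrow)$. For laws $\hat q=(\hat q_i)$ on the net, write $D[\hat q]$ for the item-symmetric prior with these shape laws.

**Step 1: optimization for an estimated prior.** Let $\hat M$ maximize $\mathrm{Rev}(\cdot,D[\hat q])$ over mechanisms on $W^n$ with payments in $[0,1]$ and $\mathrm{Reg}^+(\cdot,D[\hat q])\le4\delta$. This is a finite linear program, and the null mechanism is feasible.

Suppose $\mathrm{TV}(q_i,\hat q_i)\le\delta$ for all $i$, where TV is total variation distance. Then the shapes of $D$ and $D[\hat q]$ can be coupled at expected distance at most $2\delta$. Applying Theorem 3.1 to DSIC and IR mechanisms for $D$ gives
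$$\mathrm{Rev}(\hat M,D[\hat q])\ge\mathrm{OPT}(D).\tag{5}$$

In Steps 2 and 3 we obtain a mechanism $M_1$ on $W^n$, with payments in $[0,1]$, such that
$$\mathbb E\,\mathrm{Rev}(M_1,D[q])\ge\mathrm{OPT}(D)-7\delta,\qquad\mathbb E\,\mathrm{Reg}^+(M_1,D[q])\le14\delta .\tag{6}$$

**Step 2: many samples.** Suppose $L\ge n^2N/\delta^4$, and let $\hat q_i$ be the empirical law of bidder $i$'s rounded shapes. By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(q_i,\hat q_i)\le\sqrt{N/L}$. So $\sum_i\mathrm{TV}(q_i,\hat q_i)\le\delta$ with probability at least $1-\delta$. On this event, (5) holds and $\mathrm{TV}(D[q],D[\hat q])\le\delta$. Since payments lie in $[0,1]$ and regrets in $[0,2]$, the choice $M_1=\hat M$ satisfies (6). This covers part (a).

For part (b), put $n_0=N^2/\delta^4$ and choose $C$ with $e^{CH}\ge2n_0^4$. If $n<n_0$, then $L\ge n_0^3\ge n^2N/\delta^4$, and the preceding argument applies.

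**Step 3: many i.i.d. bidders.** Suppose $n\ge n_0$, and write $q=(q_a)$ for the common law on the net. We use no training data. Put $k=\lfloor(1-3\delta)n\rfloor$. The last $n-k$ bidders receive nothing and pay nothing. Let $\tilde q$ be the empirical law of their shapes, and set
$$\hat q_a=(1-\delta)\tilde q_a+\delta/N .$$
We have $\mathbb E\|\tilde q-q\|_2^2\le1/(n-k)\le\delta^3/N^2$. So with probability at least $1-\delta$, we have $\hat q_a\ge(1-\delta)q_a$ for all $a$. Condition on bids of the last $n-k$ bidders for which this holds. Then $\mathrm{TV}(q,\hat q)\le\delta$, and (5) holds.

Let $r_a$ count the bids of shape $a$ among the first $k$ bidders. The mechanism $M_1$ returns the expected outcome of the following procedure.

1. Draw $T\sim\mathrm{Multinomial}(n,\hat q)$ and set $F=T-r$.
2. If $F$ has a negative entry, allocate nothing and charge nothing.
3. Otherwise, create $F_a$ dummy bids of each shape $a$, permuted uniformly and independently.
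4. Seat the $k$ real bids and the $n-k$ dummy bids in uniformly random order. Run $\hat M$ and discard the dummies' outcomes.

*Success probability.* Under truthful bidding, $\mathbb E r_a\le(1-2\delta)n\hat q_a$. Both $r_a$ and $T_a$ have variance at most $n\hat q_a$. By Chebyshev's inequality, each of the events
$$|T_a-n\hat q_a|>\delta n\hat q_a,\qquad r_a>(1-\delta)n\hat q_a$$
has probability at most $1/(\delta^2n\hat q_a)\le\delta/N$. Hence $\Pr(F\ge0)\ge1-2\delta$.

*Revenue.* Given $(T,r)$ with $T\ge r$, the seated profile has the law $D[\hat q]$ conditioned on shape counts $T$. Its law restricted to the event $F\ge0$ is therefore a measure dominated by $D[\hat q]$, of mass at least $1-2\delta$. The dummies occupy at most $4\delta n$ seats. By (5), revenue per bidder is at least $\mathrm{OPT}(D)-6\delta$.

*Regret.* If one of the first $k$ bidders changes her shape from $a$ to $a'\ne a$, the law of $F$ shifts by $\mathbf e_a-\mathbf e_{a'}$. Let $P$ be the multinomial mass function. With probability at least $1-\delta$, every coordinate of $T$ is within a factor $1\pm\delta$ of its mean. For such $T$, using $n\hat q_a\ge1/\delta$,
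$$\frac{P(T+\mathbf e_a-\mathbf e_{a'})}{P(T)}=\frac{\hat q_a}{T_a+1}\cdot\frac{T_{a'}}{\hat q_{a'}}\ge\frac{1-\delta}{1+2\delta}\ge1-3\delta .$$
Thus any misreport changes the law of $F$ by at most $4\delta$ in total variation.

Utilities lie in $[-1,1]$. At a cost of $8\delta$, we may therefore evaluate every misreport using the truthful law of $F$. Under that law, the gain from misreporting or opting out is at most the conditional expectation of $\mathbf 1_{F\ge0}$ times the $reg^+$ of her seat in $\hat M$. Summing over bidders and using the domination above gives $\mathrm{Reg}^+\le4\delta+8\delta$. The last $n-k$ bidders have no regret.

Including the event of probability at most $\delta$ on which the estimate $\hat q$ fails gives (6).

**Step 4: return to $D$ and restore IR.** Apply Theorem 3.1 with the fixed map $\rho$. Without knowledge of $D$, this gives a mechanism $M_2$ on $\mathcal V^n$ with
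$$\mathbb E\,\mathrm{Rev}(M_2,D)\ge\mathrm{OPT}(D)-7\delta,\qquad\mathbb E\,\mathrm{Reg}^+(M_2,D)\le16\delta .$$

Put $\tau=4\sqrt\delta$. Whenever a bidder's utility at her reported valuation is below $-\tau$, cancel her allocation and payment. Then pay every bidder $\tau$. The resulting mechanism is IR.

Every report now gives utility at most $u_i^*+\tau$, and truthful reporting gives at least $u_i+\tau$. So the new regret is at most the old $reg_i^+$. Under truthful bidding, cancellation implies $reg_i^+>\tau$. By Markov's inequality, the expected revenue loss per bidder is at most $\tau+16\delta/\tau=8\sqrt\delta$.

We have $7\delta+8\sqrt\delta\le\varepsilon$ and $16\delta\le\varepsilon^2$. Applying $\mathcal Q_2$ or $\mathcal Q_3$ completes (a) and (b).

**Step 5: one bidder.** In place of cancellation and rebate, form a menu from the closure of the outcomes of $M_2$ and the null option. Multiply all prices by $1-\tau$, and let the bidder choose. This mechanism is DSIC and IR, with nonnegative payments.

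Let $(x,p)$ be her outcome in $M_2$ and $(x',p')$ her new choice, with prices listed before the discount. Then
$$\langle x',v\rangle-(1-\tau)p'\ge\langle x,v\rangle-(1-\tau)p,\qquad\langle x',v\rangle-p'\le\langle x,v\rangle-p+reg^+(v).$$
Hence $(1-\tau)p'\ge p-\tau-reg^+(v)/\tau$, which is the same loss as in Step 4. Applying $\mathcal Q_2$ proves (c). ∎

### A.6 Proof of Theorem 3.7

Put $\sqrt\gamma=175\varepsilon$. Let $m'=m$ if $n=1$, and $m'=\lfloor m^{1/3}\rfloor$ otherwise. Then $m'\ge1/\gamma$. Lemma 3.4 gives an $(N,\gamma)$-lock supported on the first $m'$ coordinates, with $\log N\ge cH$.

Draw $\theta_1,\dots,\theta_N$ independently from the equal-revenue law, which has density $1/(2w^2)$ on $[1/2,1)$ and mass $1/2$ at $1$. Under the prior $D_\theta$, each bidder independently draws a uniform label $a\in[N]$ and a uniform permutation $\pi$. Her valuation is $\theta_a\pi s^a$. This prior is fully symmetric.

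**Step 1: a seller who knows $\theta$, with one bidder.** Put $\beta=\sqrt\gamma/3$ and $U(w)=w^2/4-1/16$. Offer the following options:

- the null option;
- the grand bundle at price $1-U(1)/4$;
- for each $a$ with $z=\theta_a<1$, every permutation of $(z/2+\beta)x^a$ at price
$$\tfrac14\big[(z/2+\beta)z-U(z)\big]=\tfrac14\big[z^2/4+\beta z+1/16\big].$$

Consider a bidder with label $a$ and $w=\theta_a$. Her intended option is the grand bundle if $w=1$, and her own suitably permuted key otherwise. It gives utility $U(w)/4\ge0$. Other permutations of her key are no better. The grand bundle gives $w-1+U(1)/4\le U(w)/4$.

For a key with label $b\ne a$ and $z=\theta_b$, four times her utility is at most
$$
\begin{aligned}
&U(z)+(z/2+\beta)\big((1-\gamma)w-z\big)\\
&\quad=U(w)-\frac{(w-z)^2}4+\beta(w-z)-\gamma w(z/2+\beta)\\
&\quad\le U(w)+\beta^2-\gamma/8\ \le\ U(w).
\end{aligned}
$$
So the intended option is optimal. Break ties toward higher prices.

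We have $\mathbb E[w^2;\,w<1]=1/4$ and $\mathbb E[w;\,w<1]=(\log2)/2$. Revenue averaged over $\theta$ is therefore at least
$$\frac14\Big(\frac1{16}+\frac{\beta\log2}2+\frac1{32}\Big)+\frac12\Big(1-\frac3{64}\Big)=\frac12+\frac{\beta\log2}8\ge\frac12+5\varepsilon .$$

**Step 2: the same seller with $n$ bidders.** Offer this menu to each bidder, after deleting from every option the items on which another bidder bids positively. Select her best option according to her bid. Then also delete the items on which she bids zero.

Each item can go only to its unique positive bidder, so the mechanism is feasible. Her menu does not depend on her own bid. The last deletion leaves truthful utility unchanged and cannot improve a misreport. So the mechanism is DSIC and IR.

Her support meets another bidder's support with probability at most $(n-1)m'^2/m\le\varepsilon$. Otherwise she pays as in Step 1. Consequently, any $\varepsilon$-learner satisfies, on average over $\theta$ and the samples,
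$$\mathbb E\,\mathrm{Rev}(M,D_\theta)\ge\tfrac12+3\varepsilon .\tag{7}$$

**Step 3: a label that has not been seen.** Fix a bidder $i$ in the auction, with label $a$ and permutation $\pi$. Condition on all labels and permutations in the samples and the auction, on the learner's randomness, and on $(\theta_b)_{b\ne a}$.

Except with probability at most $n(L+1)/N$, the label $a$ occurs nowhere else. In that case $M$ and $v_{-i}$ are fixed, while $w=\theta_a$ still has the equal-revenue law. Define
$$f(z)=\sup_{b_i}\big\{z\langle g_i(b_i,v_{-i}),\pi s^a\rangle-p_i(b_i,v_{-i})\big\},\qquad z\ge\tfrac12 .$$
This function is almost surely finite, because expected regret is finite. It is nondecreasing and $1$-Lipschitz, and it is nonnegative by IR.

Put $\lambda=1+\varepsilon$. Using the truthful bid in the supremum for $f(\lambda w)$ gives
$$f(\lambda w)\ge\lambda\big(f(w)-reg_i\big)+\varepsilon p_i .\tag{8}$$
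A change of variables gives
$$
\begin{aligned}
\mathbb E[f(\lambda w)-\lambda f(w)]
&=\lambda\int_1^\lambda\frac{f(z)}{2z^2}\,dz-\lambda\int_{1/2}^{\lambda/2}\frac{f(z)}{2z^2}\,dz+\frac{f(\lambda)-\lambda f(1)}2\\
&\le\frac{\varepsilon f(\lambda)}2+\frac{f(\lambda)-\lambda f(1)}2\\
&=\frac\lambda2\big(f(\lambda)-f(1)\big)\le\frac{\lambda\varepsilon}2 .
\end{aligned}
$$
By (8), the conditional expected payment is at most $\lambda/2+(\lambda/\varepsilon)\mathbb E\,reg_i$. If the label is repeated, the payment is at most one by IR. Averaging over bidders and using the regret guarantee,
$$\mathbb E\,\mathrm{Rev}(M,D_\theta)\le\frac\lambda2+\lambda\varepsilon+\frac{n(L+1)}N\le\frac12+2\varepsilon+\frac{n(L+1)}N .$$

Comparison with (7) yields $n(L+1)\ge\varepsilon N$. Since $\log N\ge cH\ge c/(2\varepsilon)$, the factor $\varepsilon$ is absorbed by decreasing $c$. ∎

### A.7 Proof of Theorem 3.8

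For the upper bound, repeat Section A.5 with the second net of Lemma 3.2. Send shapes outside $[0,1/m]^m$ to an arbitrary fixed net point. This is harmless, because Theorem 3.1 only uses the expected distance under the prior.

For the lower bound, take a one-bidder $\varepsilon$-learner for item-symmetric priors on $[0,1/m]^m$. Halving the samples and bids and doubling the payments gives a $2\varepsilon$-learner for item-symmetric priors on $\mathcal V\cap[0,2/m]^m$. Repeat Section A.6 at accuracy $2\varepsilon$, using the second lock of Lemma 3.4. It gives $L+1\ge2\varepsilon N$ with $\log N\ge c/\varepsilon$. ∎

## References

[1] M.-F. Balcan, A. Blum, J. D. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 2008.

[2] S. R. Balseiro, O. Besbes, and F. Castro. Mechanism design under approximate incentive compatibility. *Operations Research*, 2024.

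[3] S. Bikhchandani and D. Mishra. Rank-preserving multidimensional mechanisms: an equivalence between identical-object and heterogeneous-object models. arXiv:2209.10137.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

[5] J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. *EC*, 2020. arXiv:1911.02146.

[6] C. Daskalakis and S. M. Weinberg. Symmetries and optimal multi-dimensional mechanism design. *EC*, 2012. arXiv:1112.4006.

[7] P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, and S. S. Ravindranath. Optimal auctions through deep learning. *ICML*, 2019.

[8] S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. *WINE*, 2014. arXiv:1402.4535.

[9] Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. *Journal of the ACM*, 2021. arXiv:1808.02458.

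[10] S. Hart and N. Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.

[11] J. D. Hartline, R. Kleinberg, and A. Malekian. Bayesian incentive compatibility via matchings. *SODA*, 2011.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

[13] T. Qin, F. He, D. Shi, W. Huang, and D. Tao. Benefits of permutation-equivariance in auction mechanisms. *NeurIPS*, 2022. arXiv:2210.05579.

[14] J. Rahme, S. Jelassi, J. Bruna, and S. M. Weinberg. A permutation-equivariant neural network architecture for auction design. *AAAI*, 2021.
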